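\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cs}{\operatorname{cs}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\fin}{\operatorname{in}}
\newcommand{\fout}{\operatorname{out}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\crowded}{\operatorname{crowded}}
\newcommand{\tight}{\operatorname{tight}}
\newcommand{\wall}{\operatorname{wall}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An asymptotic expansion for the logarithm of the number of complete simple games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A voting system whose players can be ranked by their influence is called a complete simple game. Let $\cs(n)$ be the number of these games with $n$ players, up to
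  isomorphism, and let $W_n$ be their maximum number of shift-minimal winning vectors. We prove that $\ln\cs(n)-W_n\ln 2$ is asymptotic to an explicit multiple of
  $(1+1/\sqrt2)^n n^{-3/2}$. For every fixed $\delta>0$ we also expand $\ln\cs(n)$ up to an error $O((1+\delta)^n)$. Almost every complete simple game agrees, apart
  from ties and an exponentially small share of the coalitions, with majority voting under the weights $1,\dots,n$.

  \medskip

  \noindent
  \textbf{Keywords:} Boolean functions, Dedekind's problem, voting theory, complete simple games.
\end{abstract}

\section{Introduction}
\label{sec_intro}
In many committees that take yes-no decisions the members can be ranked: replacing a supporter of a proposal by a member of higher rank never turns acceptance into
rejection. These voting systems are the complete simple games, see Definition~\ref{def_complete}. They include all weighted games and are also studied as regular Boolean
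functions and as shifted complexes. Carreras and Freixas \cite{CF} parameterized them by their shift-minimal winning vectors. Determining their number $\cs(n)$ for $n$
players is Dedekind's problem for complete simple games. For the values up to $n=9$ and a formula for two equivalence classes of players we refer to Kurz and Tautenhahn
\cite{KT}.

Kurz and Samaniego \cite{KS} counted all simple games with two equivalence classes. They end by asking for the order of magnitude of such counts when there are more
classes, and point out that the maximum number of minimal winning vectors is not known to them either. For complete games with an unrestricted number of classes the
corresponding maximum is known. By a theorem of Stanley \cite{Stanley}, see also \cite{Proctor,KrS}, it is the middle coefficient $W_n\sim\sqrt{6/\pi}\,2^nn^{-3/2}$ of
$\prod_{i=1}^n(1+z^i)$. This gives $\cs(n)\ge 2^{W_n}-2$, cf.~\cite{PS}, and Dilworth's theorem gives $\ln\cs(n)=O(W_n\log n)$. Here we determine how closely the maximum
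governs the count. As $n\to\infty$,
\begin{equation}
  \label{eq_main}
  \ln\cs(n)=W_n\ln2+(1+o(1))\sqrt{\frac{3\sqrt2}{\pi}}\cdot\frac{\left(1+1/\sqrt2\right)^{n+1}}{n^{3/2}}.
\end{equation}
Theorem~\ref{thm_count} continues this expansion up to an error $O((1+\delta)^n)$ for any fixed $\delta>0$. It does not give $\cs(n)$ itself up to a factor $1+o(1)$.
Theorem~\ref{thm_typical} shows that a typical complete game is very close to one specific weighted game.

For arbitrary simple games the first term is due to Kleitman \cite{Kleitman}, and the further terms to Korshunov \cite{Korshunov}, Sapozhenko \cite{Sapozhenko}, and
Jenssen, Malekshahian, and Park \cite{JMP}. For grids see \cite{PZ,FRT} for the first term, \cite{JPS,Ash1} for expansions when the sides are short, and \cite{Ash2} for an
exponentially small relative error when they are long. The sharp results for grids take their flows and isoperimetric inequalities from the product structure, which the
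shift order lacks; Flower and Mycroft \cite{FM} discuss the lack of structural results for the related Young lattice. We know of no earlier determination of the second
term in (\ref{eq_main}), or of its exponential order.

Several of our tools are borrowed. Defects and their cluster expansion are used as in \cite{JMP,JPS}, and measuring an ideal by the flow that leaves it is taken from
Ashkenazi \cite{Ash2}. Describing a monotone function by its unforced values is classical \cite{Hansel,Kleitman}, and so is exposure in random order \cite{Radhakrishnan}.
The two main new ingredients are a flow on the shift order that is regular up to any fixed power of $1/n$, and a description of a game along a random linear functional,
which replaces graph containers.

After fixing notation in Section~\ref{sec_preliminaries} we parameterize games by their defects in Section~\ref{sec_parameterization}. Sections~\ref{sec_flow}
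and~\ref{sec_expansion} supply the flow and an isoperimetric inequality, Section~\ref{sec_description} contains the description, and the two theorems follow in
Section~\ref{sec_enumeration}.

\section{Preliminaries}
\label{sec_preliminaries}
We identify coalitions of the players $N=\{1,\dots,n\}$ with their incidence vectors in $P=\{0,1\}^n$.

\begin{definition}
  \label{def_complete}
  A \emph{simple game} is a monotone, non-constant map $v\colon P\to\{0,1\}$. Coalitions of value $1$ are \emph{winning} and the others are \emph{losing}. The game is
  \emph{complete} if the players can be numbered so that $v(S\cup\{i\})\le v(S\cup\{j\})$ whenever $i<j$ and $i,j\notin S$.
\end{definition}

We always use such a numbering. Two complete games are then isomorphic iff they are equal.

\begin{definition}
  The \emph{weight} of $x\in P$ is $w(x)=\sum_i ix_i$. Let $\tau_0$ flip $x_1$ and, for $1\le i<n$, let $\tau_i$ exchange $x_i$ and $x_{i+1}$. The graph $\Gamma$ on $P$ has
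  an edge of \emph{type} $i$ between $x$ and $\tau_ix$ whenever these differ. We put $\sigma_i(x)=w(\tau_ix)-w(x)$, i.e., $\sigma_0=1-2x_1$ and $\sigma_i=x_i-x_{i+1}$.
  Edges are directed upwards, towards the larger weight, and $y$ is \emph{above} $x$ if a directed path leads from $x$ to $y\neq x$. An \emph{ideal} is a subset of $P$ that
  contains all lower neighbors of its elements.
\end{definition}

This is the \emph{shift order}. The sets of losing coalitions of complete games are exactly the ideals $I\neq\emptyset,P$, and the shift-minimal winning vectors correspond
to the minimal elements of $P\setminus I$, see \cite{KrS,KT}. So there are $\cs(n)+2$ ideals. The complement $x\mapsto\bar x=\mathbf 1-x$ reverses all edges, and the
\emph{dual} of $I$ is the ideal $I^*=\{x:\bar x\notin I\}$.

Let $L_j$ be the \emph{level} of all vertices of weight $j$, and put
$$
  \mu=n(n+1)/4,\qquad m=\lfloor\mu\rfloor,\qquad m'=\lceil\mu\rceil,\qquad L=L_m\cup L_{m'}.
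$$
The \emph{middle levels} $L_m$ and $L_{m'}$ are largest levels \cite{Stanley}. Their common size is $W=W_n\ge 2^n/n^2$ for $n\ge2$.

Let $\ch(x)$ be the number of \emph{changes} of $x$, i.e., of indices $i$ with $x_i\ne x_{i+1}$. The numbers $d^+$ and $d^-$ of upper and lower neighbors satisfy
\begin{equation}
  \label{eq_degrees}
  2d^+(x)=\ch(x)+2-x_1-x_n,\qquad 2d^-(x)=\ch(x)+x_1+x_n.
\end{equation}
Along an edge $\ch$ varies by at most $2$. Distances are taken in $\Gamma$, and $B(X,d)$ is the set of vertices within distance $d$ of $X$. Each vertex has at most $n$
neighbors, and at most $n^2$ other vertices within distance $2$.

\begin{lemma}
  \label{lemma_graph}
  \begin{enumerate}
    \item[(a)] Two vertices have at most two common neighbors, of which at most one is above both and at most one is below both.
    \item[(b)] Let $x$ be a vertex of a subgraph $\Gamma'$ of $\Gamma$. If all vertices of $\Gamma'$ at distance less than $k$ from $x$ have degree at least $d$ in
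               $\Gamma'$, then $\Gamma'$ has at least $\binom dk$ vertices at distance $k$ from $x$.
    \item[(c)] A non-empty set $X\subseteq P$ spans at most $|X|\log_2|X|$ edges.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Put $s_i(x)=\sum_{j>i}x_j$ for $0\le i<n$. This embeds $P$ in $\mathbb Z^n$, and an edge of type $i$ raises $s_i$ by one and fixes the other coordinates. Part (a)
  follows. For (b) note that a vertex has at most one edge of each type. Thus at least $d(d-1)\cdots(d-k+1)$ walks of length $k$ from $x$ in $\Gamma'$ use distinct types.
  They end at distance $k$, and at most $k!$ of them share an endpoint. Summing over $k$, a subgraph of minimum degree $d$ has at least $2^d$ vertices. Deleting vertices of
  minimum degree one by one now gives (c).
\end{proof}

Throughout, $0<\varepsilon<1/10$ is fixed and $n$ is sufficiently large. Positive constants $c,C$ and implied constants may depend on $\varepsilon$ and on other fixed
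parameters, but never on $n$.

\begin{definition}
  A vertex $x$ is \emph{poor} if $\ch(x)<2\varepsilon n$. The set of poor vertices is denoted by $\Pi$.
\end{definition}

Outside $\Pi$ we have $d^\pm\ge\varepsilon n$. Moreover $1\le|\Pi|\le2\sum_{j<2\varepsilon n}\binom nj$. So, given $\delta>0$, every sufficiently small $\varepsilon$
satisfies
\begin{equation}
  \label{eq_poor}
  n^{O(1)}|\Pi|=o\big((1+\delta)^n\big).
\end{equation}

\section{A parameterization of complete simple games by their defects}
\label{sec_parameterization}
We fix a middle level $M$ and record where a game departs from weighted voting.

\begin{definition}
  A \emph{defect} of an ideal $I$ is an element of $I$ in a level higher than $M$, or an element of $P\setminus I$ in a level lower than $M$. The \emph{inward} neighbors of
  $x\notin M$ are its neighbors in the next level towards $M$. A \emph{defect set} is a set $D\subseteq P\setminus M$ such that all inward neighbors of its elements lie in
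  $D\cup M$, and no vertex of $M$ has both an upper and a lower neighbor in $D$. By $\partial D$ we denote the set of vertices of $M$ with a neighbor in $D$.
\end{definition}

The defects of an ideal form a defect set. Conversely, a defect set $D$ prescribes the ideal on $\partial D$ and leaves it arbitrary on $M\setminus\partial D$. Hence
exactly $2^{W-|\partial D|}$ ideals have defect set $D$.

\begin{example}
  \label{ex_dictator}
  For $n=4$ the middle level consists of $\{1,4\}$ and $\{2,3\}$. If player $4$ is a dictator, then the defects are the winning coalition $\{4\}$ and the losing coalition
  $\{1,2,3\}$, and $\partial D=M$.
\end{example}

\begin{definition}
  \label{def_T}
  The numbers $T_j=T_j(n)$ are given by the formal power series
  $$
    \sum_{j\ge1}T_jz^j=\ln\sum_{D}z^{|D|}2^{-|\partial D|},
  $$
  where $D$ runs over all defect sets.
\end{definition}

By duality they do not depend on the choice of $M$. Only defect sets with at most $j$ elements enter $T_j$. In particular,
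\begin{equation}
  \label{eq_T1}
  T_1=\sum_{x\in L_{m-1}}2^{-d^+(x)}+\sum_{x\in L_{m+1}}2^{-d^-(x)},
\end{equation}
which equals $3/2$ for the four players of Example~\ref{ex_dictator}.

Call two vertices \emph{linked} if their distance is at most $2$. A \emph{polymer} is a non-empty defect set that is connected under this relation, and two polymers are
\emph{compatible} if their distance exceeds $2$. Splitting into components is a bijection between defect sets and families of pairwise compatible polymers, and compatible
polymers $Q$ have disjoint sets $\partial Q$. A polymer is \emph{large} if it has more than $n^7$ vertices. It is \emph{small} if it is not large and has no poor vertex. In a
given defect set the polymers that are neither small nor large cover at most $n^7|\Pi|$ vertices. We put
$$
  \Xi(z)=\sum_{D}z^{|D|}2^{-|\partial D|},\qquad \Xi=\Xi(1),
$$
where now $D$ runs only over the defect sets all of whose polymers are small. Thus
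\begin{equation}
  \label{eq_lower}
  \cs(n)+2\ge 2^W\,\Xi.
\end{equation}

\begin{lemma}
  \label{lemma_small}
  Let $Q$ denote a small polymer.
  \begin{enumerate}
    \item[(a)] If $|Q|\le\varepsilon n$, then $Q$ lies in the two levels next to $M$, and
               $|\partial Q|\ge\frac12\sum_{x\in Q}\ch(x)-\binom{|Q|}2\ge\frac12\varepsilon n|Q|$.
    \item[(b)] We have $\sum_{|Q|>\varepsilon n}|Q|\,2^{-|\partial Q|}\le2^{-n}$.
    \item[(c)] For fixed $k$ put $g(Q)=\frac14\varepsilon n\min\{|Q|,k\}$. Then every $x\in P$ satisfies
               $\sum_{Q\ni x}2^{-|\partial Q|}(2e)^{|Q|}e^{g(Q)}\le e^{-cn}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  A vertex of $Q$ that is two or more levels away from $M$ has at least $\varepsilon n$ neighbors in $Q$. So (a) follows from (\ref{eq_degrees}) and
  Lemma~\ref{lemma_graph}(a). For every small $Q$ the set $Q\cup\partial Q$ has at most $2n^8$ vertices and spans at least $\varepsilon n|Q|$ edges.
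  Lemma~\ref{lemma_graph}(c) therefore gives $|\partial Q|\ge c|Q|n/\log n$. In a graph of maximum degree $n^2$ a vertex lies in at most $(en^2)^j$ connected sets of size $j$.
  Summing over $j$, with (a) for $j\le\varepsilon n$ and the second bound otherwise, yields (b) and (c).
\end{proof}

\section{An almost regular flow}
\label{sec_flow}
A \emph{flow} assigns a real number to each edge of $\Gamma$. We write it as functions $f_0,\dots,f_{n-1}$ on $P$ with $f_i\circ\tau_i=f_i$, where $f_i(x)$ is the value on
the edge of type $i$ at $x$ if there is one. Let $\fout(x)$ and $\fin(x)$ be the sums over the edges leaving and entering $x$. Then
$$
  \dv f:=\fout-\fin=\sum_i\sigma_if_i,\qquad \fout+\fin=\sum_i\sigma_i^2f_i.
$$
We start from the coefficients of Proctor's lowering operator \cite{Proctor}, scaled as $a_0=\mu/n^2$ and $a_i=n^{-2}\sum_{j=i+1}^nj$ for $i\ge1$. They satisfy
\begin{equation}
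  \label{eq_a}
  \sum_ia_i\sigma_i=\frac{\mu-w}{n^2},\qquad \frac{n-i}{4n}\le a_i\le\frac{n-i}n,\qquad |a_i-a_{i+1}|\le\frac1n\quad(i\ge1).
\end{equation}
So this flow has its sources below the middle and its sinks above it, but the amount passing through a vertex varies. We divide by that amount, as in \cite{PZ}, and then
repair the divergence order by order. The local repair step (A2) below is a familiar device for exclusion processes, see \cite{KL}.

Let $\Delta_jF=F|_{x_j=1}-F|_{x_j=0}$ and $\Delta_J=\prod_{j\in J}\Delta_j$. The functions below depend on $n$, while the constants must not.

\begin{definition}
  A function $F\colon P\to\mathbb R$ is \emph{smooth} if there are a \emph{range} $\rho$ and constants $C_0,C_1,\dots$ such that $|\Delta_JF|\le C_{|J|}n^{-|J|}$ for every
  $J\subseteq N$, including $J=\emptyset$, whose elements differ pairwise by more than $\rho$. It is \emph{smooth away from $j$} if this holds for those $J$ whose elements
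  also differ from $j$ by more than $\rho$. A \emph{field} is a sequence $(F_j)$, indexed by a subset of $\{0,\dots,n\}$, in which $F_j$ is smooth away from $j$ with range and
  constants independent of $j$.
\end{definition}

\begin{lemma}
  \label{lemma_rules}
  \begin{enumerate}
    \item[(a)] Smooth functions and fields are closed under sums and products. If $F$ is smooth and $\psi\in C^\infty(\mathbb R)$ is fixed, then $\psi(F)$ is smooth.
    \item[(b)] Uniformly bounded functions of the bits in positions $j+O(1)$ form a field. A field remains one if those bits are fixed, flipped or permuted in $F_j$, or if
               its index is shifted by $O(1)$.
    \item[(c)] If $F$ is smooth, then $(n\Delta_jF)$ is a field. If $(F_j)$ is a field of range less than a fixed $\ell$, then $(n\Delta_{j+\ell}F_j)$ and
               $(n\Delta_{j-\ell}F_j)$ are fields.
    \item[(d)] If $(F_j)$ is a field, then $\frac1n\sum_{j\in A}F_j$ is smooth, uniformly in the index set $A$.
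  \end{enumerate}
\end{lemma}
\begin{proof}
  For (a) extend the functions multilinearly in the variables of $J$. Their mixed partial derivatives are averages of differences and obey the same bounds. Now $\Delta_J$ of
  a product, or of $\psi(F)$, is the integral of its mixed derivative over $[0,1]^J$, and the product and chain rules apply. Parts (b) and (c) follow by enlarging the range.
  For (d) take the range $2\rho$ and let $|J|=k$. At most $(2\rho+1)k$ indices $j$ are within $\rho$ of an element of $J$, and each of them is that close to only one element.
  For these $|\Delta_JF_j|\le2C_{k-1}n^{1-k}$, and for all others $|\Delta_JF_j|\le C_kn^{-k}$.
\end{proof}

A function or flow is \emph{even} if it is invariant under $x\mapsto\bar x$.

\begin{lemma}
  \label{lemma_repair}
  For every even smooth $F$ there is an even flow $\Phi$ with $\dv\Phi=(\mu-w)F/n^2$ such that $\big(n(\Phi_i-a_iF)\big)$ is a field whose $i$th member is $O(a_i)$.
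\end{lemma}
\begin{proof}
  Call a function \emph{absorbable} if it differs by a constant from $\dv g$, where the flow $g$ is a field with $g_i=O(a_i)$. We first give two criteria.

  \smallskip
  (A1) \emph{If $(F_j)$ is a field, $b_j=O(1)$ for $j$ up to some constant, and $b_j=O(1/n)$ for the other $j$, then $H=\sum_jb_jF_j$ is absorbable.}

  By Lemma~\ref{lemma_rules}(d), $H$ is smooth away from $0$, say with range $\rho$. Let $H_j$ be the average of $\Delta_jH$ over $x_1,\dots,x_{j-1}$. It depends only on
  $x_{j+1},\dots,x_n$. Averaging out the bits one at a time gives
  $$
    H=\text{const}+\sum_{j=1}^n\left(x_j-\tfrac12\right)H_j,\qquad\text{where}\quad x_j-\tfrac12=-\tfrac12\sigma_0-\sum_{i=1}^{j-1}\sigma_i.
  $$
  So we take $g_0=-\frac12\sum_jH_j$ and $g_i=-\sum_{j>i}H_j$ for $i\ge1$. These are invariant under $\tau_0$ and $\tau_i$, respectively. The sequence $(nH_j)_{j>\rho}$ is a
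  field. The terms with $j\le\rho$ are smooth away from $0$ and occur only for $i<\rho$. Hence $g$ is a field with $g_i=O((n-i)/n)=O(a_i)$.

  \smallskip
  (A2) \emph{Fix $\ell$. For $\ell<j\le n-\ell$ call a set of vertices a $j$-class if it consists of all rearrangements of some vertex within the positions
  $j-\ell,\dots,j+\ell$. If $(F_j)$ is a field and $F_j$ sums to zero on each $j$-class, then $\sum_ja_jF_j$ is absorbable.}

  A $j$-class is connected by its edges of types $j-\ell,\dots,j+\ell-1$. On a connected graph every function of sum zero is a divergence. Only $2\ell+2$ graphs occur here,
  and for each we fix a linear solution operator. This gives flows $g^{(j)}$ on those types with $\dv g^{(j)}=F_j$. They are built from $F_j$ by fixing the $2\ell+1$ bits and
  taking linear combinations whose coefficients are bounded functions of these bits. So $g=\sum_ja_jg^{(j)}$ is a field by Lemma~\ref{lemma_rules}(b), and $g_i=O(a_i)$ by
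  (\ref{eq_a}).

  \smallskip
  By Lemma~\ref{lemma_rules}, $h_i=n\sigma_i(F\circ\tau_i-F)$ and $p_j=n\Delta_jF$ are fields. We claim that $H=\sum_ia_ih_i$ is absorbable. Fix $\ell$ larger than the range
  of $(p_j)$. We write $\equiv$ for equality up to an absorbable function, and let $j$ run over $\ell<j\le n-\ell$. Let $\tau'_j$ exchange $x_j$ and $x_{j+\ell}$, and consider
  the field $u_j=n(x_j-x_{j+\ell})(F\circ\tau_j'-F)$. On a $j$-class, $h_i$ has the same sum as $-2n\sigma_iF$ for $j\le i<j+\ell$, and $u_j$ has the same sum as
  $-2n(x_j-x_{j+\ell})F$. Since the $\sigma_i$ telescope, (A1) with (\ref{eq_a}) and then (A2) give
  $$
    \ell H\equiv\sum_ja_j\sum_{i=j}^{j+\ell-1}h_i\equiv\sum_ja_ju_j.
  $$
  Checking the four values of $(x_j,x_{j+\ell})$ shows that
  $$
    u_j=(x_j-x_{j+\ell})^2(p_{j+\ell}-p_j)-(x_j-x_{j+\ell})\Delta_{j+\ell}p_j.
  $$
  The last term is $1/n$ times a field. We drop it and shift the index in the term with $p_{j+\ell}$, both by (A1):
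  $$
    \ell H\equiv\sum_ja_jp_j\big((x_{j-\ell}-x_j)^2-(x_j-x_{j+\ell})^2\big)=\sum_ja_jp_j(1-2x_j)(x_{j-\ell}-x_{j+\ell}).
  $$
  Setting $x_{j-\ell}=x_{j+\ell}=0$ inside $p_j$ changes it by $1/n$ times a field. After this replacement the $j$th summand changes sign when these two bits are exchanged.
  So (A2) applies and the claim follows.

  Thus $H/2=\dv g+\text{const}$. Since $H(\bar x)=-H(x)$ and $\sigma_i(\bar x)=-\sigma_i(x)$, averaging $g(x)$ with $g(\bar x)$ makes $g$ even and the constant zero. Put
  $\Phi_i=a_i(F+F\circ\tau_i)/2-g_i/n$. Then $\dv\Phi=F\sum_ia_i\sigma_i+H/(2n)-(\dv g)/n=(\mu-w)F/n^2$, and $\Phi$ has the other stated properties.
\end{proof}

\begin{proposition}
  \label{prop_flow}
  There are $c_*,C_*>0$, depending only on $\varepsilon$, with the following property. For every fixed $K\ge1$ and all large $n$ there are a flow $f$ and a function $G$ on $P$
  with
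  $$
    c_*n^{-2}\le f\le C_*n^{-1},\qquad c_*n^{-3}\le G\le C_*n^{-3},\qquad \dv f=(m+m'-2w)G,
  $$
  such that, outside $\Pi$,
  $$
    \fout=1+(m-w)G+O(n^{-K}),\qquad \fin=1+(w-m')G+O(n^{-K}).
  $$
\end{proposition}
\begin{proof}
  The function $\Theta=\frac1{2n}\sum_ia_i\sigma_i^2$ is even and smooth with values in $[0,1]$. By (\ref{eq_a}) we have $\Theta\ge\varepsilon^2/4$ outside $\Pi$. Fix a
  positive $\psi\in C^\infty(\mathbb R)$ with $\psi(s)=1/s$ for $s\ge\varepsilon^2/4$. Start with $E_0=1$. Given an even smooth $E_k$, let $\Phi^{(k)}$ be the flow from
  Lemma~\ref{lemma_repair} for $F^{(k)}=\psi(\Theta)E_k$, and define $E_{k+1}$ by
  $$
    \frac1{2n}\sum_i\sigma_i^2\Phi_i^{(k)}+\frac{m'-m}{4n^3}F^{(k)}=\Theta F^{(k)}-\frac{E_{k+1}}n.
  $$
  It is again even and smooth, by Lemma~\ref{lemma_rules}(d). Put
  $$
    f=\sum_{k<K}n^{-k-1}\Phi^{(k)},\qquad G=\frac1{2n^3}\sum_{k<K}n^{-k}F^{(k)}.
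  $$
  Then $\dv f=2(\mu-w)G$, $f_i=\frac{a_i}n(\psi(\Theta)+O(1/n))$, and $G=\frac1{2n^3}(\psi(\Theta)+O(1/n))$. Outside $\Pi$ we have $\Theta F^{(k)}=E_k$, so the defining
  equations telescope to $\frac12(\fout+\fin)+\frac12(m'-m)G=1-n^{-K}E_K$. Adding and subtracting $\frac12\dv f$ completes the proof.
\end{proof}

\section{Expansion between two middle levels}
\label{sec_expansion}
If $m\ne m'$, a game might follow one middle level in some part of $P$ and the other one elsewhere. The next lemma shows that the border between such parts is long.

We use the balanced almost uniform permutations of Morris and Sinclair \cite{MS} in the following form. There is an absolute constant $C$ such that any real numbers
$v_1,\dots,v_k$ admit a random ordering with two properties. Every partial sum has absolute value at most $|\sum_iv_i|+C\max_i|v_i|$. Every $j$-subset of the indices is an
initial segment with probability at most $Ck^C/\binom kj$.

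\begin{lemma}
  \label{lemma_expansion}
  Let $m'=m+1$ and $A\subseteq L$, and let $e(A)$ be the number of edges between $A$ and $L\setminus A$. Then
  $$
    |A|\cdot|L\setminus A|\le n^{O(1)}2^n\big(e(A)+|\Pi|\big).
  $$
\end{lemma}
\begin{proof}
  The \emph{edit distance} of two words is the least number of insertions and deletions of letters that turn one into the other. Only $n^{O(1)}$ words are within bounded edit
  distance of a given one.

  For $x,y\in L$ flip the bits in which they differ, in the random order provided by \cite{MS} for the resulting changes of weight. Fix $z\in P$. A pair $(x,y)$ whose
  sequence of flips visits $z$ is determined by the set of bits in which $x$ and $y$ differ, together with the subset already flipped. So the expected number of such pairs is at
  most $2^n(n+1)Cn^C$. We replace each flip by a walk in $\Gamma$ of length less than $2n$, which carries the letter to the first position, flips it, and carries it back. Its
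  vertices are within edit distance $2$ of one of its ends. We obtain random walks between all pairs of $L$. They stay in the strip $|w-m|<\lambda n$ for an absolute integer
  $\lambda$, and the expected number of them through any vertex is at most $n^{O(1)}2^n$.

  Call a vertex \emph{marked} if it is poor or within edit distance $k$ of an end of an edge counted by $e(A)$, where $k$ is a large constant. There are at most
  $|\Pi|+n^{O(1)}e(A)$ marked vertices. It suffices to show that every walk in the strip from $A$ to $L\setminus A$ contains one.

  Let $z$ be an unmarked vertex of the strip. A \emph{reservoir} is an interval $J$ of positions within which $z$ has between $\varepsilon n/5$ and $\varepsilon n/4$ changes.
  Carry the leftmost $1$ of $J$ to the right end of $J$, and repeat this $\lceil20\lambda/\varepsilon\rceil$ times. Each round destroys at most two changes in $J$, so each
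  round is a directed path of length at least $\varepsilon n/20$. Carrying zeros instead leads downwards. This defines a directed path $z^J(j)$, $|j|\le\lambda n$, with
  $z^J(0)=z$. Its steps act within $J$ and depend only on the restriction of $z$ to $J$, and it stays within bounded edit distance of $z$. Let $z^J$ be its vertex in $L_m$.

  For disjoint reservoirs $J,J'$ the two paths span a grid. The vertices of this grid in $L$ form a path containing $z^J$ and $z^{J'}$. As $z$ is unmarked, both or neither of
  these lie in $A$. Since $\ch(z)\ge2\varepsilon n$, any two reservoirs are disjoint from some third one. So all $z^J$ lie on the same side, $A$ or $L\setminus A$, which we call
  the side of $z$. If $z\in L$, then $z^J$ is equal or adjacent to $z$, so $z$ lies on its own side. If $z'$ is an unmarked upper neighbor of $z$ in the strip, choose a reservoir
  $J$ avoiding the positions where they differ. Then $z^J$ and $(z')^J$ have a common upper neighbor, so $z$ and $z'$ have the same side. Hence an unmarked walk cannot lead from
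  $A$ to $L\setminus A$.
\end{proof}

\section{Short descriptions of complete simple games}
\label{sec_description}
We now show that (\ref{eq_lower}) is almost an equality. Put $\gamma=1/(100C_*)$, choose $k_0$ such that $(1+k)/(1+2^k)\le\gamma/4$ for all $k\ge k_0$, and put
$\beta=\min\{2^{-k_0}\gamma/4,\ \varepsilon/2\}$.

\begin{definition}
  Let $I$ be an ideal. The \emph{blockers} of $x\in I$ are the elements of $I$ above $x$. The blockers of $x\notin I$ are the elements of $P\setminus I$ below $x$. Let $b(x)$ be
  the number of blockers adjacent to $x$. A \emph{cut edge} is an edge from $I$ to $P\setminus I$. A vertex $x$ is
  \begin{itemize}
    \item \emph{free} if $b(x)=0$, \emph{soft} if $1\le b(x)\le\beta n$, and \emph{hard} otherwise;
    \item \emph{loose} if it has at most one blocker altogether; and
    \item \emph{crowded} if it is not hard and at least $\gamma n$ cut edges join it to loose vertices.
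  \end{itemize}
  A cut edge is \emph{tight} if both ends are free, and a \emph{wall} if both ends are hard. We put $p(x)=1$ if $x$ is free, $p(x)=\frac12$ if it is soft and loose,
  $p(x)=\frac38$ if it is soft and not loose, and $p(x)=2^{-\beta n}$ if it is hard.
\end{definition}

These notions are invariant under duality, and at a vertex they depend only on the ideal within distance $3$. The vertices of $M$ that are not free are those of $\partial D$. By
$\soft(V)$ and $\crowded(V)$ we denote the numbers of soft and of crowded vertices in $V$, and by $\tight(U)$ the number of tight edges meeting $U$.

\begin{lemma}
  \label{lemma_order}
  There is a random linear order of $P$ such that, for every ideal and every vertex $x$, the probability that $x$ precedes all its blockers within distance $2$ is at most
  $p(x)$.
\end{lemma}
\begin{proof}
  Order $P$ by $\sum_i\omega_is_i(x)$, where the $\omega_i$ are independent standard normal variables and the $s_i$ are as in the proof of Lemma~\ref{lemma_graph}. The edges at
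  $x$ have distinct types, so $x$ precedes its adjacent blockers with probability $2^{-b(x)}$. It remains to treat $b(x)=1$ with $x$ not loose. Then a monotone path of length
  two, with types $i\ne j$, leads from $x$ through two blockers. The probability is at most $\Pr(\omega_i>0,\ \omega_i+\omega_j>0)=3/8$.
\end{proof}

If $m\neq m'$, let $\alpha(I)$ be the number of vertices of $L_m$ with an upper neighbor in $I$. Then $\alpha(I^*)$ is the number of vertices of $L_{m'}$ with a lower neighbor
outside $I$. We say that $L_m$ \emph{fits} $I$ if $\alpha(I)-\alpha(I^*)\le\frac34W$, and that $L_{m'}$ fits $I$ if $L_m$ fits $I^*$. If $m=m'$, the middle level fits every
ideal.

\begin{lemma}
  \label{lemma_budget}
  There is an integer $\kappa$, depending only on $\varepsilon$, such that the following holds for every fixed $K$. Let $M$ fit $I$, let $D$ be the defect set of $I$, and let
  $B(D,3)\subseteq U\subseteq V\subseteq P$. Then
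  \begin{multline*}
    \sum_{x\in U}p(x)-|M\cap U|\le-\frac{\soft(V)}{30}-\frac{|D|}{n^\kappa}\\
    +O\left(\crowded(V)+\frac{\tight(U)}n+\frac{|U|}{n^K}+|\Pi|\right).
  \end{multline*}
\end{lemma}
\begin{proof}
  By duality let $M=L_m$, and take $f$ from Proposition~\ref{prop_flow}. Put $t(x)=\fout(x)$ for $x\in I$ and $t(x)=\fin(x)$ otherwise. Let $t'(x)$ be the flow on the cut edges
  at $x$. Summing $\dv f$ over $I$ shows that the total flow on the cut edges is
  $$
    \Lambda=\sum_{x\in M}t(x)-\sum_{x\in D}|\dv f(x)|.
  $$
  Put $\varphi=1$ on the free vertices of $U\cup M$, put $\varphi=p+\frac1{16}\in\{\frac9{16},\frac7{16}\}$ on the soft vertices of $V$, and put $\varphi=0$ elsewhere. On a cut
  edge $xy$ we have $\varphi(x)+\varphi(y)\le2$, and this sum vanishes on a wall. It exceeds $1$ only if the edge is tight and meets $U$, or joins a soft vertex of $V$ to a loose
  vertex. At a vertex that is not crowded the cut edges to loose vertices carry at most $C_*\gamma=1/100$. Writing $\wall$ for the number of walls, we get
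  $$
    \sum_x\varphi(x)t'(x)\le\Lambda-\frac{c_*\wall}{n^2}+\frac{\soft(V)}{100}+O\left(\crowded(V)+\frac{\tight(U)}n\right).
  $$
  A free vertex has $t'=t$. A soft vertex outside $\Pi$ has $t'\ge t-C_*\beta\ge0.99$, so that $\varphi t'\ge p+\frac1{20}$ if it lies in $V$. The terms of the free vertices of
  $M$ cancel exactly, and we are left with
  \begin{multline}
    \label{eq_budget}
    \sum_{\substack{x\in U\setminus M\\ \text{free}}}t(x)+\sum_{x\in D}|\dv f(x)|-\sum_{x\in\partial D}t(x)+\sum_{\substack{x\in V\\ \text{soft}}}p(x)\\
    \le-\frac{\soft(V)}{25}-\frac{c_*\wall}{n^2}+O\left(\crowded(V)+\frac{\tight(U)}n+|\Pi|\right).
  \end{multline}
  Outside $\Pi$, and up to $O(n^{-K})$, Proposition~\ref{prop_flow} gives the following. We have $t\le1$ on $M$ and $t\ge1$ outside $M\cup D$. On $D$ we have
  $t+|\dv f|=\max\{\fin,\fout\}\ge1$, and on $D\setminus L$ this is at least $1+G$. For the defects that are not free we use $|\dv f|\ge G$. The hard vertices of $U$ have total
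  $p$-value at most $n^{-K}|U|$. Hence the left hand side of (\ref{eq_budget}) is at least
  $$
    \sum_{x\in U}p(x)-|M\cap U|+c_*n^{-3}|D\setminus L|-O\left(n^{-K}|U|+|\Pi|\right).
  $$
  For $m=m'$ we have $D\cap L=\emptyset$ and are done.

  For $m\ne m'$ let $A_0$ be the set of vertices of $L_m$ with an upper neighbor in $I$. Let $A$ consist of $A_0$ and the vertices of $L_{m'}$ all of whose lower neighbors lie in
  $A_0$. Then $D\cap L\subseteq A$ and $|L\setminus A|\ge W-\alpha(I)+\alpha(I^*)\ge W/4$. An edge between $A$ and $L\setminus A$ is a cut edge $xy$ inside $U$ with $x\in A_0$,
  and $x$ is not free. If $y$ is free, then it has a lower neighbor in $I\setminus A_0$, so $y$ lies on a tight edge. Otherwise $xy$ is a wall or has a soft end. Thus
  $e(A)\le\wall+n\soft(V)+n\tight(U)$, and Lemma~\ref{lemma_expansion} gives
  $$
    |D\cap L|\le n^C\big(\wall+\soft(V)+\tight(U)+|\Pi|\big)
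  $$
  for an integer $C\ge1$ depending only on $\varepsilon$. Adding $n^{-C-3}$ times this inequality to (\ref{eq_budget}) proves the claim with $\kappa=C+3$.
\end{proof}

The next lemma will pay for announcing where the large polymers are.

\begin{lemma}
  \label{lemma_net}
  There is an integer $R\ge4$, depending only on $\varepsilon$, with the following property. If $x$ lies in a large polymer of an ideal, then $B(x,R)$ contains a poor vertex,
  or at least $200n$ soft vertices, or at least $n^{\kappa+2}$ defects.
\end{lemma}
\begin{proof}
  Put $k=\lceil500/\varepsilon\rceil$ and $R=2k+\kappa+5$, and suppose that the first two alternatives fail. Call a defect in the ball \emph{special} if it has at least
  $\varepsilon n/2$ soft neighbors in the ball. By Lemma~\ref{lemma_graph}(a), $k$ special defects would give at least $250n-k^2$ soft vertices. So there are fewer than $k$.

  Let $\Gamma'$ be induced by the defects in the ball that are not special and the hard vertices of $M$ in the ball. An inward neighbor of a defect is a defect or lies in
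  $\partial D$, and a hard vertex of $M$ is adjacent to more than $\beta n$ defects. So the vertices of $\Gamma'$ in $B(x,R-1)$ have degree at least $\beta n-k$ in $\Gamma'$. The
  polymer of $x$ has at least $k$ vertices in $B(x,2k)$, so one of these belongs to $\Gamma'$. By Lemma~\ref{lemma_graph}(b), $\Gamma'$ has at least $cn^{\kappa+4}$ vertices in
  $B(x,R-1)$. Each of them is a defect or is adjacent to one.
\end{proof}

From now on $I$ is a uniformly random ideal, and we let $M$ depend on $I$. If $m\ne m'$, then averaging gives a number $\theta\in[0,W/2]$ such that
$$
  \Pr\big(|\alpha(I)-\alpha(I^*)-\theta|\le n^{10}\big)\le4n^{10}/W\le4n^{12}2^{-n}.
$$
We call the ideals in this event \emph{borderline}. We put $M=L_m$ if $\alpha(I)-\alpha(I^*)\le\theta$ and $M=L_{m'}$ otherwise. If $m=m'$, no ideal is borderline. Changing a
non-borderline ideal at no more than $n^9$ vertices does not change $M$. The borderline ideals contribute only $n^{O(1)}$ to the expected size of any set of vertices or edges.

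Let $D$ be the defect set of $I$ with respect to $M$, and let $D_1$ be the union of its large polymers. Let $X$ be a maximal subset of $D_1$ with mutual distances greater than
$2R$, chosen by a fixed rule from $D_1$. Put
$$
  U=B(X,2R+3)\supseteq B(D_1,3),\qquad V=B(X,6R).
$$
Let $D_0$ be the union of the small polymers of $I$ that avoid $B(V,4)$, and put $D_2=D\setminus(D_0\cup D_1)$.

\begin{lemma}
  \label{lemma_resample}
  Up to additive errors $n^{O(1)}|\Pi|$ we have
  $$
    \E|D_2|\le e^{-cn}\E|D_1|,\qquad \E\crowded(V)\le e^{-cn}\E|D_1|,\qquad \E\tight(U)\le\E\soft(V).
  $$
\end{lemma}
\begin{proof}
  Let $\mathcal F$ be the event that $M$ and $D_1$ take prescribed values, and let $Q$ be a small polymer for this $M$. Deleting $Q$ from the defect set of an ideal and choosing
  the ideal arbitrarily on $\partial Q$ gives $2^{|\partial Q|}$ ideals, each of which determines the original one. Therefore
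  \begin{equation}
    \label{eq_peierls}
    \Pr(\mathcal F,\ I\text{ is not borderline},\ Q\text{ is a polymer of }I)\le2^{-|\partial Q|}\Pr(\mathcal F).
  \end{equation}
  Since $|B(V,4)|\le n^{O(1)}|D_1|$, Lemma~\ref{lemma_small}(c) gives the first estimate. Let $Y$ be the union of the polymers of $I$ with at least $n^2$ vertices. By
  (\ref{eq_peierls}) and Lemma~\ref{lemma_small}(b),
  \begin{equation}
    \label{eq_Y}
    \E|Y\setminus D_1|\le n^{O(1)}|\Pi|.
  \end{equation}

  We need the following stability property. Let $I$ be non-borderline and let $y\in B(D_1,d)$ with $d\ge4$. If another ideal differs from $I$ at no more than $n^2$ vertices, all
  in $B(y,2)$, then it satisfies $y\in B(Y,d)$. Indeed, take a large polymer within distance $d$ of $y$. If none of its vertices is changed, the claim is clear. Otherwise its
  unchanged part splits into at most $n^4$ linked pieces, each meeting $B(y,4)$, and one of them has at least $n^2$ vertices.

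  Now fix $y\in L_j$ and consider the ideals with $y\notin I$; the other case is dual. Let $J$ be the set of lower neighbors $x$ of $y$ such that all lower neighbors of $x$ lie
  in $I$ and no element of $I\cap L_{j+1}$ is above $x$. It contains all loose lower neighbors of $y$ in $I$, and it depends only on the levels $j-2$ and $j+1$. The \emph{star}
  of $x\in J$ consists of $x$ and its upper neighbors other than $y$. By Lemma~\ref{lemma_graph}(a) the stars are disjoint and no edge joins two of them.

  Condition on $J$ and on $I$ outside the stars. The stars are then independent. Let $k_x$ be the number of upper neighbors of $x$ in its star whose other lower neighbors all
  lie in $I$. The star has $1+2^{k_x}$ equally likely states. In one of them $x\notin I$, and in $1+k_x$ of them $x$ is a loose element of $I$. There are two cases.
  \begin{itemize}
    \item If at least $\gamma n/2$ stars have $k_x<k_0$, then the expected size of $J\setminus I$ is at least $2\beta n$. For crowded $y$ this size is at most $\beta n$.
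    \item Otherwise a crowded $y$ needs at least $\gamma n/2$ loose $x\in J\cap I$ with $k_x\ge k_0$. Their expected number is at most $\gamma n/4$.
  \end{itemize}
  In both cases Hoeffding's inequality bounds the conditional probability that $y$ is crowded by $e^{-cn}$. If one non-borderline ideal compatible with the conditioning has
  $y\in V$, then by stability all compatible ideals have $y\in B(Y,6R)$. Summing over $y$ gives $\E\crowded(V)\le e^{-cn}\E|B(Y,6R)|+n^{O(1)}$, and (\ref{eq_Y}) yields the second
  estimate.

  Finally, let $xy$ be a tight edge of a non-borderline $I$ that meets $U$, with $x\in I$. In the ideal $I\setminus\{x\}$ the vertex $y$ is soft, and $x$ is its only adjacent
  blocker. So the map $(I,xy)\mapsto(I\setminus\{x\},y)$ is injective. By stability the new ideal has $y\in B(Y,2R+4)$. Since $B(D_1,2R+4)\subseteq V$ for every ideal, the third
  estimate follows from (\ref{eq_Y}).
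\end{proof}

\begin{proposition}
  \label{prop_main}
  We have $0\le\log_2(\cs(n)+2)-W-\log_2\Xi\le n^{O(1)}|\Pi|$ and $\E|D_1|\le n^{O(1)}|\Pi|$.
\end{proposition}
\begin{proof}
  Let $I_1$ be the ideal that has defect set $D_1$ and agrees with $I$ on $M$. For a fixed linear order of $P$ we describe $I$ in three steps.
  \begin{enumerate}
    \item[(i)] Specify $M$ and list $X$ and $D_2$. This takes $(n+1)(|X|+|D_2|)+3$ bits. The reader now knows $U$ and $V$, and knows $I_1$ outside $U\cup M$.
    \item[(ii)] Go through $U\cup(M\cap V)$ in the given order. Write one bit for membership in $I_1$, unless it is implied by the shift order and the values already known.
    \item[(iii)] Specify the pair $(D_0,\ I\cap(M\setminus V))$. Since $\partial D_0\subseteq M\setminus V$, there are at most $2^{|M\setminus V|}\Xi$ possibilities.
  \end{enumerate}
  This is a prefix-free code, so its average length is at least $\log_2(\cs(n)+2)$. We have $B(U,2)\subseteq V$. Hence a vertex of $U$ costs a bit in (ii) only if it precedes
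  all its $I_1$-blockers within distance $2$. Averaging over the order from Lemma~\ref{lemma_order} gives
  \begin{equation}
    \label{eq_code}
    \log_2\frac{\cs(n)+2}{2^W\,\Xi}\le4+\E\Big[(n+1)(|X|+|D_2|)+\sum_{x\in U}p(x)-|M\cap U|\Big],
  \end{equation}
  where $p$ refers to $I_1$.

  We check that Lemma~\ref{lemma_budget} applies to $I_1$ with overwhelming probability. If $M$ does not fit $I_1$, then by the choice of $M$ the two ideals differ in at least
  $W/(4n)$ vertices. As $n^7|\Pi|=o(W/n)$, the small polymers of $I$ then cover at least $W/(5n)$ vertices. For a fixed middle level, the deletion argument for (\ref{eq_peierls})
  shows that a given compatible family of small polymers occurs in $I$ with probability at most $\prod_Q2^{-|\partial Q|}$. By Lemma~\ref{lemma_small}(c) the probability in
  question is therefore at most
  $$
    2\cdot2^{-W/(5n)}\,\Xi(2)\le2\cdot2^{-W/(5n)}\exp\left(2^ne^{-cn}\right)\le4^{-n}.
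  $$
  So these ideals affect the expectations below only by $O(1)$.

  For all other ideals we apply Lemma~\ref{lemma_budget} to $I_1$ with $K=2R+\kappa+4$, so that $n^{-K}|U|=O(n^{-\kappa-1}|D_1|)$. The balls $B(x,R)$ with $x\in X$ are disjoint
  subsets of $V$. So Lemma~\ref{lemma_net}, applied to $I_1$, gives
  $$
    (n+1)|X|\le\frac{\soft(V)}{100}+2n^{-\kappa-1}|D_1|+2n|\Pi|.
  $$
  Within $B(V,4)$ the ideals $I$ and $I_1$ differ only on $D_2$. Passing from $I_1$ to $I$ thus changes $\soft(V)$, $\crowded(V)$ and $\tight(U)$ by $O(n^3|D_2|)$. With these
  counts taken for $I$, the right hand side of (\ref{eq_code}) is at most
  $$
    \E\left[-\frac{\soft(V)}{50}-\frac{2|D_1|}{3n^\kappa}+O\left(\crowded(V)+\frac{\tight(U)}n+n^3|D_2|+n|\Pi|\right)\right].
  $$
  By Lemma~\ref{lemma_resample} this is at most $-\frac12n^{-\kappa}\E|D_1|+n^{O(1)}|\Pi|$. The left hand side of (\ref{eq_code}) is non-negative by (\ref{eq_lower}), and both
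  claims follow.
\end{proof}

\section{Enumeration results}
\label{sec_enumeration}
It remains to evaluate $\Xi$ and $T_1$.

\begin{lemma}
  \label{lemma_cluster}
  For every fixed $k\ge2$, uniformly for $0\le z\le2$,
  $$
    \ln\Xi(z)=\sum_{j=1}^{k-1}T_jz^j+O\left(n^{2k-2}\big(1+2^{-k/2}\big)^n+n^{O(1)}|\Pi|\right).
  $$
  Moreover, the sum of $|Q|\,2^{-|\partial Q|}$ over all small polymers is at most $T_1+O(n^2(3/2)^n)$.
\end{lemma}
\begin{proof}
  Give a polymer the weight $u(Q)=z^{|Q|}2^{-|\partial Q|}$. A \emph{cluster} is a tuple of polymers whose incompatibility graph is connected. Its size is the sum of their
  sizes. Its weight is the product of their weights times the Ursell coefficient, which depends only on that graph. As a formal series, the logarithm of the sum over compatible
  families is the sum of the cluster weights. So $T_jz^j$ is the total weight of the clusters of size $j$. For fixed $j$, those containing a poor vertex contribute
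  $O(n^{2j-2}|\Pi|)$, and all others consist of small polymers.

  A vertex $x$ lies in $O(n^{2j-2})$ clusters of small polymers of size $j$. All vertices of such a cluster have $\ch(x)+O(1)$ changes, so its weight is $O(2^{-j\ch(x)/2})$ by
  Lemma~\ref{lemma_small}(a). Since $\sum_xq^{\ch(x)}=2(1+q)^{n-1}$, the clusters of small polymers of size $j$ have total absolute weight
  \begin{equation}
    \label{eq_size_j}
    O\left(n^{2j-2}\big(1+2^{-j/2}\big)^n\right).
  \end{equation}

  The theorem of Koteck\'y and Preiss \cite{KP} states the following. Let $g\ge0$ and suppose that, for every $Q$, the sum of $|u(Q')|e^{|Q'|+g(Q')}$ over the $Q'$ incompatible
  with $Q$ is at most $|Q|$. Then the cluster series converges absolutely to the logarithm. Moreover, the absolute weights of the clusters incompatible with $Q$, each multiplied by
  $e^{g(Q')}$ for all its members $Q'$, sum to at most $|Q|$.

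  We apply this to the small polymers, adding an auxiliary polymer $\{x\}$ of weight zero for every $x\in P$. Fix an integer $k'\ge\max\{k,4/\varepsilon\}$ and put
  $g(Q)=\frac14\varepsilon n\min\{|Q|,k'\}$. The hypothesis holds by Lemma~\ref{lemma_small}(c). In a cluster of size at least $k'$ the values of $g$ add up to at least $n$. So
  these clusters have total absolute weight at most $2^ne^{-n}\le1$. Using (\ref{eq_size_j}) for $k\le j<k'$ proves the first claim. For the second use (\ref{eq_size_j}) for
  $2\le|Q|<k'$ and Lemma~\ref{lemma_small}(c) for $|Q|\ge k'$.
\end{proof}

\begin{lemma}
  \label{lemma_T1}
  With $q=1/\sqrt2$ we have $T_1\sim\sqrt{6q/\pi}\,(1+q)^{n+1}n^{-3/2}$.
\end{lemma}
\begin{proof}
  By (\ref{eq_T1}) and duality, $T_1$ is the sum of two expressions $\sum_{x\in L_j}2^{-d^+(x)}$ with $j=\mu+O(1)$. Put $\lambda=(1-q)/(1+q)$. Join each pair of consecutive
  positions independently with probability $\lambda$, and fill each resulting block with an independent fair bit. This produces $x$ with probability $q^{\ch(x)}/(2(1+q)^{n-1})$.
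  By (\ref{eq_degrees}) and Fourier inversion,
  $$
    \sum_{x\in L_j}2^{-d^+(x)}=\frac{(1+q)^{n-1}}{\pi}\int_{-\pi}^{\pi}\chi(t)e^{-\mathrm it(j-\mu)}\,dt,\qquad
    \chi(t)=\E\left[q^{2-x_1-x_n}e^{\mathrm it(w(x)-\mu)}\right].
  $$
  Given the blocks the expectation factorizes. An inner block $S$ contributes $\cos(tw(S)/2)$, and the end blocks contribute factors of modulus at most $1$. An inner position is
  a block by itself with probability $(1-\lambda)^2$, independently for positions of equal parity. Using the better parity class we get
  $$
    |\chi(t)|\le\exp\Big(-c\sum_{1<k<n}\sin^2(tk/2)\Big)\le\exp\big(-c'\min\{n^3t^2,n\}\big)\qquad(|t|\le\pi).
  $$
  The last step uses the terms with $k\le n/4$ if $|t|\le10/n$, and the geometric sum otherwise.

  The sum of $w(S)^2$ over all blocks has mean $\sum_{k,l}kl\lambda^{|k-l|}\sim n^3/(3q)$. Its variance is $O(n^5)$, because disjoint intervals are joined independently and an
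  interval is joined with probability exponentially small in its length. With probability $1-o(1)$ all blocks have length $O(\log n)$. Thus
  $\chi(sn^{-3/2})\to\frac14(1+q)^2e^{-s^2/(24q)}$ for every fixed $s$. The range $|t|\ge1/n$ contributes $O(e^{-c'n})$ to the integral, and dominated convergence applies to the
  rest. So the integral is asymptotic to $\frac14(1+q)^2\sqrt{24\pi q}\,n^{-3/2}$, which gives the claim.
\end{proof}

\begin{theorem}
  \label{thm_count}
  Let the $T_j$ be as in Definition~\ref{def_T}. For every fixed $k\ge2$, as $n\to\infty$, the number of complete simple games with $n$ players satisfies
  $$
    \ln\cs(n)=W_n\ln2+T_1+\dots+T_{k-1}+O\left(n^{2k-2}\big(1+2^{-k/2}\big)^n\right).
  $$
  In particular,
  $$
    \ln\cs(n)-W_n\ln2\sim\sqrt{\frac{3\sqrt2}{\pi}}\cdot\frac{\left(1+1/\sqrt2\right)^{n+1}}{n^{3/2}}.
  $$
\end{theorem}
\begin{proof}
  Choose $\varepsilon$ such that (\ref{eq_poor}) holds with $\delta=2^{-k/2}$, and combine Proposition~\ref{prop_main} with Lemma~\ref{lemma_cluster}. For $k=2$ the error is
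  $O(n^2(3/2)^n)$, which is $o(T_1)$ by Lemma~\ref{lemma_T1}.
\end{proof}

As an illustration take $n=9$, where $W_9=23$ and $\cs(9)=284\,432\,730\,174$ \cite{KT}. The two sides of the last formula are about $10.4$ and $9.0$.

\begin{theorem}
  \label{thm_typical}
  Fix $\delta>0$. With probability tending to $1$ as $n\to\infty$, a uniformly random complete simple game with $n$ players has the following properties for some
  $j\in\{\lfloor n(n+1)/4\rfloor,\lceil n(n+1)/4\rceil\}$.
  \begin{enumerate}
    \item[(a)] The coalitions $S$ with $\sum_{i\in S}i>j$ are winning and those with $\sum_{i\in S}i<j$ are losing, with $(1+o(1))T_1$ exceptions in total.
    \item[(b)] At most $(1+\delta)^n$ of the exceptions have a weight other than $j-1$ or $j+1$.
    \item[(c)] The number of shift-minimal winning vectors is $W_n/2+O(nT_1)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  We may assume $\delta<1/2$, choose $\varepsilon$ as in (\ref{eq_poor}), and ignore the two trivial ideals. Let $L_j$ be the level $M$ chosen in Section~\ref{sec_description}, so
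  that the exceptions are the defects. By Proposition~\ref{prop_main} and Markov's inequality, with probability $1-o(1)$ at most $(1+\delta)^n$ defects lie outside the small
  polymers. By (\ref{eq_peierls}) and Lemma~\ref{lemma_small}(a),(b), with probability $1-o(1)$ all small polymers lie in $L_{j-1}\cup L_{j+1}$. This proves (b).

  There are $e^{o(T_1)}$ ways to choose $M$ and a set of at most $(1+\delta)^n$ vertices. Fix $1<z<2$. For each such choice of the defects outside the small polymers, at most
  $2^Wz^{-zT_1}\Xi(z)$ ideals have at least $zT_1$ defects in small polymers. Lemma~\ref{lemma_cluster} gives $\ln\Xi(z)=zT_1+o(T_1)$. By (\ref{eq_lower}), the probability of all
  these ideals is at most $\exp\big((z-1-z\ln z+o(1))T_1\big)=o(1)$. For $0<z<1$ the same bound applies to the ideals with at most $zT_1$ such defects. This proves (a).

  For (c) we count the free vertices outside $I$. For a fixed middle level and a fixed defect set, membership in $I$ is decided by fair coins on $M\setminus\partial D$. By
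  Hoeffding's inequality, applied to both middle levels, and by (a), the count within $M$ is $\frac12(W-|\partial D|)+O((3/2)^n)=W/2+O(nT_1)$ with probability $1-o(1)$. A free
  vertex outside $I$ in a lower level is a defect. One in a higher level becomes a defect when it is added to $I$, unless $I$ is borderline, and this operation is injective for
  each vertex. So the expected count outside $M$ is at most $2\E|D|+n^{O(1)}$. This is $O(T_1)$ by (\ref{eq_peierls}), Lemma~\ref{lemma_cluster} and
  Proposition~\ref{prop_main}. Markov's inequality completes the proof.
\end{proof}

So a ranking of the players, which prescribes no weights at all, leads in almost all cases to nearly the weighted game with weights $1,\dots,n$. A typical complete game also has
asymptotically half the maximum number of shift-minimal winning vectors.

Two questions remain open. The poor vertices are subexponentially many only in the limit $\varepsilon\to0$, and our flow is not regular on them. A formula for $\cs(n)$ up to a
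factor $1+o(1)$ would have to treat them as well. Moreover, we have not prescribed the number $t$ of equivalence classes. The description of Section~\ref{sec_description} uses
little more than the embedding in $\mathbb Z^n$ and a regular flow, but Proposition~\ref{prop_flow} does not supply such a flow for classes of unequal sizes. We therefore make no
claim about the number of complete games with a given $t$.

\end{document}
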